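\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\piS}{\pi_{\mathtt{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{A Doubling Law for Forecasting the Linear Datamodeling Score\\ of Attribution Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

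\begin{document}
\maketitle

\begin{abstract}
Training data attribution methods are often ensembled, and large ensembles are expensive to evaluate. Recent work forecasts the Linear Datamodeling Score (LDS) of $E$ members from $K$ members by assuming that predictions and retrained outputs are jointly Gaussian. We ask how far ahead one can forecast when nothing is assumed about the outputs. For attribution noise that is spread over many training examples and directions, the answer is a factor of two. If $E\le 2K$, a rank statistic on $M$ retrained subsets has RMSE at most $3/\sqrt M$, plus a term that vanishes as the noise spreads out. If $E>2K$ and the members are noisy enough, no forecast attains this rate. When the mean attribution scores are also spread out, we determine the high-dimensional minimax RMSE for every $K$, $E$ and noise level. It has order $M^{-1/2}$ while the reliability of the ensemble at most doubles, and order $M^{-\omega/2}(\log M)^{-1/2-\omega/4}$ beyond that point, with an explicit $\omega\in(0,1)$. In particular, the LDS of the infinite ensemble can be estimated at the parametric rate exactly when $K$ is at least the attribution noise-to-signal ratio.
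\end{abstract}

\section{Introduction}

The Linear Datamodeling Score (LDS) evaluates a training data attribution (TDA) method by the Spearman correlation, over random training subsets, between its predictions and the outputs of retrained models \citep{Ilyas2022,Park2023}. Averaging independent runs of the method usually raises the score \citep{Park2023,Deng2024}, but each run needs its own trained model. \citet{Vary2026} therefore forecast the LDS of $E$ members from $K<E$ members. They rescale a Pearson correlation, as in the classical formula for lengthening a test \citep{Spearman1910,Brown1910}, and pass between Pearson and Spearman correlation by assuming that predictions and outputs are jointly Gaussian. Their forecasts are accurate in experiments, although their diagnostics show departures from Gaussianity on two of three benchmarks.

This leaves open how much a small ensemble can reveal about a large one. For squared prediction error the question is easy, because ensembles of sizes one and two determine the expected error at every size \citep{Du2024}. For a rank correlation, no formula in the current score and the noise level can work in general. We give an example with Gaussian marginals in which the Gaussian forecast is $0.374$ and the true LDS is $0.431$. We therefore consider all forecasts that can be computed from the $K$ members and $M$ retrained subsets, and we place no condition on the retrained outputs.

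Our first result is that the ensemble size can be doubled at no cost in rate. Suppose the attribution noise is diffuse, meaning that no training example or direction carries much of it. Then a rank statistic forecasts the LDS of any $E\le2K$ members with sampling error at most $3/\sqrt M$ (Proposition~\ref{prop:double}). Earlier corrections of Spearman correlation for measurement error use a Gaussian model on the probit scale \citep{Rosner2007} or a small-variance approximation \citep{Kitagawa2018}. Our bound holds at every noise level and for every dependence between predictions and outputs.

Our second result shows that the factor two is sharp, and gives the price of exceeding it. When the mean attribution scores are diffuse too, we find the minimax error up to constants, including its logarithmic factor (Proposition~\ref{prop:minimax}). The rate is polynomially faster than the one given by the standard Fourier cut-off bound for deconvolution functionals \citep{Butucea2009}. A threshold at twice the observed sample size is also known for predicting unseen species \citep{Good1956,Polyanskiy2019}. Here it arises because a rank compares two subsets, only one of which has to be retrained.

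Both results rest on a fact that may be useful elsewhere. Diffuse attribution noise acts like independent Gaussian noise on each subset, even though a single noise vector is shared by all subsets. The LDS of a realised ensemble is therefore nearly deterministic (Proposition~\ref{prop:curve}), which explains how two members can be enough to anchor a forecast.

\section{Setup: LDS of an Attribution Ensemble}

We fix one query. The training set $D$ has $n\ge3$ examples, and $\piS$ is the uniform distribution on subsets of size $\alpha n$, for a fixed rational $\alpha\in(0,1)$. We encode a subset as
\[
x(S)=\sqrt{\frac{n-1}{n\alpha(1-\alpha)}}\,(\mathbf 1_S-\alpha\mathbf 1)\ \in\ \cH\coloneqq\Big\{a\in\R^n:\sum_i a_i=0\Big\}.
\]
Then $\|x(S)\|^2=n-1$, and $x(S)$ has mean zero and identity covariance on $\cH$.

An attribution member predicts the output on $S$ by summing the scores of the examples in $S$. Centring the scores does not affect ranks, so we write member $e$ as $\ip{w_e}{x(S)}$ with $w_e\in\cH$. The members are i.i.d., with
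\[
w_e=\mu+\gamma_e,\qquad \bE\gamma_e=0,\qquad \sigma^2\coloneqq\bE\|\gamma_e\|^2>0 .
\]
Let $\bar w_E$ be the average of the first $E$ members, let $\bar g_E(S)=\ip{\bar w_E}{x(S)}$, and let $\bar g_\infty(S)=G(S)=\ip{\mu}{x(S)}$. For $\mu\ne0$, the \emph{noise-to-signal ratio} and the \emph{reliability} of $E$ members are
\[
c=\frac{\sigma^2}{\|\mu\|^2},\qquad r_E=\frac1{1+c/E}.
\]

The \emph{readout} $Y$ is an arbitrary real function of $S$ and of training seeds that are independent of the members. It can be the usual average over five retrainings, or the expected output if that is available. The symbol $\bE_S$ denotes expectation with the members held fixed.

\begin{definition}[LDS of an ensemble]\label{def:lds}
Let $(S',Y')$ be an independent copy of $(S,Y)$, and let $V=\frac12\bE[\sign(Y-Y')\mid Y]$ be the centred rank of the readout. The population LDS of the $E$-member ensemble is
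\[
\rho_E=6\,\bE_S\big[V\sign(\bar g_E(S)-\bar g_E(S'))\big].
\]
\end{definition}

We have $|V|\le\frac12$ and $\bE V=0$. The score $\rho_E\in[-1,1]$ is $12$ times the covariance of the two mid-rank transforms, that is, Spearman's correlation without the normalising factor for ties.

\subsection{The Forecasting Problem}

\paragraph{Available data.} A \emph{forecast} of $\rho_E$ is any function of the members $w_1,\dots,w_K$ and of a retraining bank of $M$ i.i.d.\ pairs $(S_m,Y_m)$, where $M\ge2$ and $2\le K\le E$. Our upper bounds pass to averages over queries by Minkowski's inequality.

\paragraph{Unobserved members.} Some condition on the attribution noise is needed. For example, if $\gamma_e$ is a Gaussian multiple of $\mu$, then $\rho_E=\pm\rho_\infty$, with a sign that depends on the unobserved members. We use the following condition, with a parameter $\delta\in(0,1]$.

\begin{assumption}[Diffuse noise]\label{asm:noise}
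$\Var(\|\gamma_1\|^2)+\bE\ip{\gamma_1}{\gamma_2}^2+\bE\|\gamma_1\|_4^4\le\delta^2\sigma^4$.
\end{assumption}

The noise need not be Gaussian, and its coordinates need not be independent. For Gaussian noise with covariance $\Sigma$ one can take $\delta^2=6\tr(\Sigma^2)/(\tr\Sigma)^2$, which is six divided by the effective rank. Some statements also require that no small set of examples dominates the mean scores.

\begin{assumption}[Diffuse signal]\label{asm:signal}
$\mu\neq0$ and $\|\mu\|_4^2\le\delta\|\mu\|^2$.
\end{assumption}

\section{Forecasting LDS without Joint Gaussianity}

We begin by describing how the LDS depends on the ensemble size. We then construct a forecast that works up to doubling, and last we determine what is possible beyond it. Throughout, $Z$ is an independent standard normal variable with density $\varphi$ and distribution function $\Phi$, and $P_vh(y)=\bE h(y+\sqrt v Z)$.

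\subsection{LDS as a Function of Ensemble Size}

\citet[Appendix~C.2]{Vary2026} point out that adding subsets does not remove the randomness of the shared members. Diffuseness controls this randomness. Let $H_G$ be the distribution function of $G(S)$.

\begin{proposition}[Concentration of the ensemble LDS]\label{prop:curve}
Under Assumption~\ref{asm:noise}, for every finite $E$,
\begin{equation}\label{eq:curve}
\bE\big[(\rho_E-\Psi_E)^2\big]^{1/2}\le C\delta^{1/3},\qquad
\Psi_E\coloneqq12\,\bE\big[V\,(P_{2\sigma^2/E}H_G)(G)\big].
\end{equation}
If Assumption~\ref{asm:signal} also holds, the same bound holds for every $E\le\infty$ with $\Psi_E$ replaced by
\begin{equation}\label{eq:curve-gauss}
\Psi^\circ_E\coloneqq12\,\bE\Big[V\,\Phi\Big(\frac{G}{\|\mu\|\sqrt{1+2c/E}}\Big)\Big].
\end{equation}
The constant $C$ depends only on $\alpha$.
\end{proposition}

The proof is in Appendix~\ref{app:curve}.

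\paragraph{Failure of the Gaussian forecast.} For a jointly Gaussian pair $(G,Y)$ with correlation $\varrho$, formula \eqref{eq:curve-gauss} equals $\frac6\pi\arcsin(\varrho\sqrt{r_E}/2)$. This is the curve that \citet{Vary2026} fit through $\rho_K$. Now take $\|\mu\|=1$, and give $Y$ the conditional density $1+\sin(\sqrt3\,G)\sign(y)$ on $[-\frac12,\frac12]$. Appendix~\ref{app:example} shows that, as $\delta\to0$,
\begin{equation}\label{eq:example}
\Psi_E^\circ\to\frac{3e^{-3/2}}{\sqrt{2\pi}}\int_0^{\sqrt{3r_E/2}}e^{z^2/2}\,dz .
\end{equation}
For $K=c=2$ this gives $\rho_K\approx0.264$ and $\rho_\infty\approx0.431$, whereas the Gaussian curve through $\rho_K$ ends at $0.374$. A monotone transformation of $Y$ makes both limiting marginals Gaussian and changes none of these numbers. Hence $\rho_K$ and $c$ do not determine $\rho_E$.

\subsection{Forecasting up to Doubling}

For a score function $h$, consider the rank statistic
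\begin{equation}\label{eq:U}
U(h)=\frac{12}{M(M-1)}\sum_{m=1}^M\Big(\rank_M(Y_m)-\frac{M+1}2\Big)\,h\big(\bar g_K(S_m)\big),
\end{equation}
where $\rank_M$ is the mid-rank within the bank. Let $H_K$ be the distribution function of $\bar g_K(S)$ under $\piS$, which can be computed without retraining. The choice $h=H_K$ estimates the current LDS. To forecast, we rank the predictions against a narrower distribution.

The variance in \eqref{eq:curve} is $2\sigma^2/E$ because each of the two compared subsets carries noise of variance $\sigma^2/E$. Only the total matters. The retrained subset comes with variance $\sigma^2/K$, so the reference subset should carry the remainder $2\sigma^2/E-\sigma^2/K$. This is nonnegative exactly when $E\le 2K$. Relative to $H_K$, the reference distribution must lose variance $2\sigma^2(1/K-1/E)$, and Algorithm~\ref{alg} removes it. Subtracting a variance inside $\Phi$ is a classical device for estimating a probit of a normal mean without bias \citep[see][]{Stefanski1989}.

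\begin{algorithm}[ht]
\caption{Forecast of the $E$-member LDS}\label{alg}
\begin{algorithmic}
\Require members $w_1,\dots,w_K$; bank $(S_m,Y_m)_{m=1}^M$; target size $E$
\State $\hat\sigma^2\gets\frac1{K-1}\sum_{e=1}^K\|w_e-\bar w_K\|^2$
\State $\hat s\gets2\hat\sigma^2(1/K-1/E)$
\State \emph{General score:} $\hat h\gets$ a minimiser of $\|P_{\hat s}h-H_K\|_\infty$ over nondecreasing $h:\R\to[0,1]$
\State \emph{Probit score:} $\hat h\gets$ the distribution function of $\mathcal N\big(0,(\|\bar w_K\|^2-\hat s)_+\big)$
\State \Return $\hat\rho_E=U(\hat h)$ for the chosen score
\end{algorithmic}
\end{algorithm}

The minimiser exists by Helly's selection theorem. Solving the minimisation only to tolerance $\varepsilon$ adds at most $6\varepsilon$ to the following bound.

\begin{proposition}[RMSE up to doubling]\label{prop:double}
Let Assumption~\ref{asm:noise} hold. Suppose that either
\begin{itemize}
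\item[(a)] $E\le2K$ and Algorithm~\ref{alg} uses the general score, or
\item[(b)] Assumption~\ref{asm:signal} holds, $r_E\le2r_K$ (where $E=\infty$ is allowed), and it uses the probit score.
\end{itemize}
Then, for every readout and with $C$ depending only on $\alpha$,
\[
\bE\big[(\hat\rho_E-\rho_E)^2\big]^{1/2}\le\frac3{\sqrt M}+C\delta^{1/3}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:double}. Part (a) places no condition on $\mu$, so it allows queries that are dominated by a few training examples. Part (b) reaches further, since $r_E\le2r_K$ is equivalent to $c(1/K-2/E)\le1$. At the boundary $r_E=2r_K$, the ideal probit score is a step at zero. The forecast then becomes a Wilcoxon rank-sum statistic that compares the subsets with positive and negative predictions.

\subsection{Forecasting beyond Doubling}

Let $\mathcal P(c,\delta)$ be the class of all choices of $n$, member distribution and readout that have noise-to-signal ratio $c$ and satisfy Assumptions~\ref{asm:noise} and~\ref{asm:signal}. The minimax RMSE over all forecasts, which may depend on $c$, is
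\[
\cR_M(\delta)=\inf_{\hat\rho}\ \sup_{\mathcal P(c,\delta)}\bE\big[(\hat\rho-\rho_E)^2\big]^{1/2}.
\]
When $r_E>2r_K$, define
\begin{equation}\label{eq:omega}
\omega=\log\Big(\frac{\beta+\ell}{\beta-\ell}\Big)\Big/\log\Big(\frac{1+\beta}{r_K}\Big),
\qquad \beta=\sqrt{1-r_K^2},\qquad \ell=1-\frac{r_E}2 .
\end{equation}

\begin{proposition}[Minimax RMSE of LDS forecasting]\label{prop:minimax}
Fix $\alpha$, $c>0$ and $2\le K\le E\le\infty$ with $K$ finite. As $M\to\infty$, uniformly over $0<\delta\le M^{-6}$,
\[
\cR_M(\delta)\asymp
\begin{cases}
M^{-1/2}, & r_E\le2r_K,\\[2pt]
M^{-\omega/2}(\log M)^{-1/2-\omega/4}, & r_E>2r_K,
\end{cases}
\]
and $0<\omega<1$ in the second case. The lower bounds hold for every $\delta\in(0,1]$, even if the readout is a deterministic function of the subset.
\end{proposition}

The proof is in Appendix~\ref{app:minimax}.

\paragraph{Sharpness of the factor two.} If $E>2K$, every $c>(1/K-2/E)^{-1}$ falls in the second case. So the parametric rate is available at all noise levels if and only if $E\le2K$. The obstruction applies to forecasts that see the full score vectors and the composition of every subset.

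\paragraph{The infinite ensemble.} For $E=\infty$, the parametric rate is available if and only if $K\ge c$. A noisy method thus needs more members even when $c$ is known exactly. For $c/K=2,4,9$, formula \eqref{eq:omega} gives $\omega\approx0.67,\,0.49,\,0.37$, and $\omega\sim\log3/\log(c/K)$ as $c/K\to\infty$.

\paragraph{Comparison with deconvolution bounds.} As $\delta\to0$, the problem becomes that of estimating a linear functional of $\bE[V\mid G]$ when $G$ is observed with Gaussian error. Range conditions for estimating such functionals at the parametric rate are known \citep{Severini2012}. Outside that range, the usual estimator cuts off frequencies above some $t$ \citep{Butucea2009}. For $E=\infty$, its bound balances a bias $e^{-t^2/2}$ against a standard deviation $M^{-1/2}e^{(c/K-1)t^2/2}$, up to powers of $t$. This gives $K/c$ in place of $\omega$, or $0.50,\,0.25,\,0.11$ in the three cases above. Our faster rate uses both the boundedness of ranks and the Gaussian law of $G$.

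\section{Discussion}

With diffuse attribution noise, a small ensemble forecasts the LDS of one twice its size at the rate at which its own LDS can be measured, whatever the retrained outputs look like. With a diffuse signal, the same holds until the reliability doubles, and longer forecasts need polynomially more retrainings.

Our results are theoretical. We have not tested Assumption~\ref{asm:noise} on real TDA methods, although its three terms can be estimated from members alone, and we have not optimised the powers of $\delta$. We forecast the LDS against the recorded readout on i.i.d.\ subsets, and do not correct for training noise. For $E>2K$ without Assumption~\ref{asm:signal}, our lower bound still applies, but we do not prove a matching upper bound.

\begin{thebibliography}{99}\small
\bibitem[Brown(1910)]{Brown1910} W.~Brown. Some experimental results in the correlation of mental abilities. \emph{British Journal of Psychology}, 3, 1910.
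\bibitem[Butucea and Comte(2009)]{Butucea2009} C.~Butucea and F.~Comte. Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli}, 15(1):69--98, 2009.
\bibitem[Deng et~al.(2024)]{Deng2024} J.~Deng, T.-W. Li, S.~Zhang, and J.~Ma. Efficient ensembles improve training data attribution. arXiv:2405.17293, 2024.
\bibitem[Diaconis and Freedman(1984)]{Diaconis1984} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Annals of Statistics}, 12, 1984.
\bibitem[Du et~al.(2024)]{Du2024} J.-H. Du, P.~Patil, K.~Roeder, and A.~K. Kuchibhotla. Extrapolated cross-validation for randomized ensembles. \emph{Journal of Computational and Graphical Statistics}, 33, 2024.
\bibitem[Feller(1971)]{Feller1971} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume~II. Wiley, 2nd edition, 1971.
\bibitem[Goldstein(2007)]{Goldstein2007} L.~Goldstein. $L^1$ bounds in normal approximation. \emph{Annals of Probability}, 35(5):1888--1930, 2007.
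\bibitem[Good and Toulmin(1956)]{Good1956} I.~J. Good and G.~H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43, 1956.
\bibitem[Hoeffding(1948)]{Hoeffding1948} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19, 1948.
\bibitem[Ilyas et~al.(2022)]{Ilyas2022} A.~Ilyas, S.~M. Park, L.~Engstrom, G.~Leclerc, and A.~Madry. Datamodels: Predicting predictions from training data. In \emph{ICML}, 2022.
\bibitem[Kim(2014)]{Kim2014} A.~K.~H. Kim. Minimax bounds for estimation of normal mixtures. \emph{Bernoulli}, 20, 2014.
\bibitem[Kitagawa et~al.(2018)]{Kitagawa2018} T.~Kitagawa, M.~Nybom, and J.~Stuhler. Measurement error and rank correlations. Cemmap working paper CWP28/18, 2018.
\bibitem[Park et~al.(2023)]{Park2023} S.~M. Park, K.~Georgiev, A.~Ilyas, G.~Leclerc, and A.~Madry. TRAK: Attributing model behavior at scale. In \emph{ICML}, 2023.
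\bibitem[Polyanskiy and Wu(2019)]{Polyanskiy2019} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem[Polyanskiy and Wu(2021)]{Polyanskiy2021} Y.~Polyanskiy and Y.~Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.
\bibitem[Rosner and Glynn(2007)]{Rosner2007} B.~Rosner and R.~J. Glynn. Interval estimation for rank correlation coefficients based on the probit transformation with extension to measurement error correction of correlated ranked data. \emph{Statistics in Medicine}, 26, 2007.
\bibitem[Severini and Tripathi(2012)]{Severini2012} T.~A. Severini and G.~Tripathi. Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics}, 170, 2012.
\bibitem[Spearman(1910)]{Spearman1910} C.~Spearman. Correlation calculated from faulty data. \emph{British Journal of Psychology}, 3, 1910.
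\bibitem[Thangavelu(1993)]{Thangavelu1993} S.~Thangavelu. \emph{Lectures on Hermite and Laguerre Expansions}. Princeton University Press, 1993.
\bibitem[Vary et~al.(2026)]{Vary2026} S.~Vary, A.~Mousavi-Hosseini, and R.~Grosse. Efficient and accurate causal validation of training data attribution. arXiv:2611.19451, 2026.
\end{thebibliography}

\appendix

\section{Proofs of the forecasting error bounds}

\paragraph{Notation and conventions.} In this appendix, constants $C$ depend only on $\alpha$. We write $x=x(S)$, $v_L=\sigma^2/L$ and $\rms{X}=(\bE|X|^2)^{1/2}$, and $d_W$ is the Wasserstein-1 distance. The operators $P_v$ contract the supremum norm and satisfy $P_vP_{v'}=P_{v+v'}$. If $h$ takes values in $[0,1]$, then
\begin{equation}\label{eq:heat}
\|P_vh-P_{v'}h\|_\infty\le|v-v'|/v\qquad(v>0,\ v'\ge0).
\end{equation}
Indeed, for $0<v_-\le v_+$ the $\mathcal N(0,v_+)$ density is at least $\sqrt{v_-/v_+}$ times the $\mathcal N(0,v_-)$ density, so their total variation distance is at most $1-v_-/v_+$. The case $v'=0$ is trivial.

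For finite $L$, write $\bar w_L=\mu+\sqrt{v_L}\,\eta$, where $\eta=(\sigma\sqrt L)^{-1}\sum_{e\le L}\gamma_e$, and let $\eta'$ be an independent copy. Then $\bE\|\eta\|^2=1$, and $\eta$ has the covariance of $\gamma_1/\sigma$. Independence of the members gives
\[
\sigma^4\Var(\|\eta\|^2)=\tfrac1L\Var(\|\gamma_1\|^2)+2\big(1-\tfrac1L\big)\bE\ip{\gamma_1}{\gamma_2}^2,
\qquad \sigma^4\bE\|\eta\|_4^4\le3\bE\|\gamma_1\|_4^4 .
\]
Assumption~\ref{asm:noise} therefore implies
\begin{equation}\label{eq:moments}
\Var(\|\eta\|^2)\le2\delta^2,\qquad \bE\ip{\eta}{\eta'}^2\le\delta^2,\qquad \bE\|\eta\|_4^4\le3\delta^2 .
\end{equation}

Finally, if $X,X'$ are i.i.d.\ vectors in a finite-dimensional Hilbert space and $a$ is fixed, then
\begin{equation}\label{eq:bessel}
\bE|\ip{a}{X}|^2\le\|a\|^2\rms{\ip{X}{X'}},
\end{equation}
because the operator norm of $\bE[XX^*]$ is at most its Hilbert--Schmidt norm.

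\subsection{Diffuse noise acts as independent Gaussian noise}

\begin{lemma}\label{lem:clt}
For $a\in\cH$ and $v>0$,
\[
d_W\big(\ip ax,\sqrt vZ\big)\le Cv^{-1/2}\big(\|a\|_4^2+\big|\|a\|^2-v\big|\big).
\]
\end{lemma}

\begin{proof}
We use Theorem~6.1 of \citet{Goldstein2007} in the following form. Let $n\ge3$, let $(A_{ij})$ be an $n\times n$ array with zero row and column sums, and let $\pi$ be a uniform permutation. If $X=\sum_iA_{i\pi(i)}$ has standard deviation $\varsigma>0$, then $d_W(X/\varsigma,Z)\le46\sum_{i,j}|A_{ij}|^3/((n-1)\varsigma^3)$.

Take $A_{ij}=a_ix_j(S_0)$ for a fixed subset $S_0$, so that $X$ has the law of $\ip ax$. We have $\sum_j|x_j(S_0)|^3\le(n-1)/\sqrt{\alpha(1-\alpha)}$ and $\|a\|_3^3\le\|a\|\|a\|_4^2$. Hence $d_W(\ip ax,\|a\|Z)\le C\|a\|_4^2/\|a\|$. Also $d_W(\|a\|Z,\sqrt vZ)\le v^{-1/2}|\|a\|^2-v|$. This proves the claim when $\|a\|\ge\sqrt v/2$. Otherwise the distance is at most $\frac32\sqrt v\le2v^{-1/2}|\|a\|^2-v|$.
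\end{proof}

The next proof compares two independent noise vectors, as in the study of typical projections by \citet{Diaconis1984}. Inequality \eqref{eq:bessel} lets us include an arbitrary signal and weight.

\begin{lemma}\label{lem:decouple}
Let Assumption~\ref{asm:noise} hold, let $L$ be finite, and let $W$ be a fixed function of $(S,Y)$ with $|W|\le1$. Then
\[
\Delta_L(W)\coloneqq\sup_y\Big|\bE_S\big[W\mathbf 1\{\bar g_L\le y\}\big]-\bE\big[W\mathbf 1\{G+\sqrt{v_L}Z\le y\}\big]\Big|
\]
satisfies $\rms{\Delta_L(W)}\le C\delta^{1/3}$. Moreover, for every $h$ of finite total variation $\mathrm{TV}(h)$, even one that depends on the members,
\begin{equation}\label{eq:transfer}
\big|\bE_S[Wh(\bar g_L)]-\bE_S[W(P_{v_L}h)(G)]\big|\le\mathrm{TV}(h)\,\Delta_L(W).
\end{equation}
\end{lemma}

\begin{proof}
Rescale so that $v_L=1$, which gives $\bar g_L=G+\ip\eta x$. For the first claim we may replace $W$ by $\bE[W\mid S]$ and treat its positive and negative parts separately. So assume that $W$ is a function of $S$ with values in $[0,1]$.

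Fix $t\in\R$. Put $q=e^{-t^2/2}$, $\chi(a)=\bE_Se^{it\ip ax}$, and $X_\eta=e^{it\ip\eta x}-q\in L^2(\piS)$. Then
\[
\bE_S\big[X_\eta\overline{X_{\eta'}}\big]=\big(\chi(\eta-\eta')-q^2\big)-q\big(\chi(\eta)-q\big)-q\big(\overline{\chi(\eta')}-q\big).
\]
The map $y\mapsto e^{ity}$ is $|t|$-Lipschitz. We apply Lemma~\ref{lem:clt} to the three terms, with $v=2,1,1$ respectively. By \eqref{eq:moments}, each term has root mean square at most $C|t|\delta$. Now \eqref{eq:bessel}, applied in $L^2(\piS)$, gives
\[
\rms{\bE_S\big[We^{itG}X_\eta\big]}\le C\sqrt{|t|\delta}.
\]
The quantity inside the norm is the difference between the Fourier transforms of the two $W$-weighted laws in the definition of $\Delta_L(W)$. These laws have equal mass, and the second has density at most $1$. Esseen's smoothing inequality \citep[\S XVI.3]{Feller1971} states that, for every $t_0>0$,
\[
\Delta_L(W)\le\frac1\pi\int_{-t_0}^{t_0}\frac{\big|\bE_S[We^{itG}X_\eta]\big|}{|t|}\,dt+\frac{24}{\pi t_0}.
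\]
Minkowski's inequality gives $\rms{\Delta_L(W)}\le C(\sqrt{t_0\delta}+1/t_0)$, and we take $t_0=\delta^{-1/3}$.

For \eqref{eq:transfer}, note that the difference of the two weighted laws has total mass zero and is bounded by $\Delta_L(W)$ on every open or closed half-line. Integrating over level sets proves the bound for monotone $h$. The Jordan decomposition extends it to all $h$ of finite variation.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:curve}}\label{app:curve}

\begin{proof}
Let $\widetilde H_E$ be the average of the left and right limits of the distribution function of $\bar g_E(S)$. Since $\bE V=0$, Definition~\ref{def:lds} reads $\rho_E=12\bE_S[V\widetilde H_E(\bar g_E)]$.

Let $E$ be finite. The variable $G+\sqrt{v_E}Z$ has the continuous distribution function $P_{v_E}H_G$, so $\|\widetilde H_E-P_{v_E}H_G\|_\infty\le\Delta_E(1)$. Applying \eqref{eq:transfer} to $h=P_{v_E}H_G$ yields
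\[
|\rho_E-\Psi_E|\le6\Delta_E(1)+12\Delta_E(V).
\]
Lemma~\ref{lem:decouple} now gives \eqref{eq:curve}.

Under Assumption~\ref{asm:signal}, rescale so that $\|\mu\|=1$. Lemma~\ref{lem:clt} gives $d_W(G,Z)\le C\delta$. Since $\varphi$ is bounded, $\|H_G-\Phi\|_\infty\le C\sqrt\delta$, and the same holds for $\widetilde H_\infty$. We have $P_{2v_E}\Phi(g)=\Phi(g/\sqrt{1+2c/E})$. Hence $|\Psi_E-\Psi_E^\circ|\le C\sqrt\delta$ for finite $E$, and $|\rho_\infty-\Psi_\infty^\circ|\le C\sqrt\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:double}}\label{app:double}

\begin{proof}
\emph{Sampling error.} We have $\rank_M(Y_m)-\frac{M+1}2=\frac12\sum_l\sign(Y_m-Y_l)$. Conditional on the members, $U(h)$ is therefore a U-statistic of order two with kernel
\[
3\big(h(\bar g_K(S))-h(\bar g_K(S'))\big)\sign(Y-Y').
\]
The variance of such a statistic is at most $2/M$ times the variance of its kernel \citep{Hoeffding1948}. Thus
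\begin{equation}\label{eq:ustat}
\bE_SU(h)=12\bE_S[Vh(\bar g_K)],\qquad \Var_S U(h)\le\frac{36}M\Var_S h(\bar g_K).
\end{equation}
Both scores in Algorithm~\ref{alg} are nondecreasing with values in $[0,1]$. So the conditional variance is at most $9/M$, and Lemma~\ref{lem:decouple} gives
\[
\rms{U(\hat h)-12\bE_S[V(P_{v_K}\hat h)(G)]}\le3/\sqrt M+C\delta^{1/3}.
\]
By Proposition~\ref{prop:curve}, it remains to compare $P_{v_K}\hat h$ with the function of $G$ in \eqref{eq:curve} or \eqref{eq:curve-gauss}. We show that their supremum distance has root mean square at most $C\delta^{1/3}$.

\emph{The variance estimate.} The statistic $\hat\sigma^2$ is the average of $\frac12\|\gamma_i-\gamma_j\|^2$ over pairs $i<j$. Assumption~\ref{asm:noise} gives $\rms{\hat\sigma^2-\sigma^2}\le2\delta\sigma^2$. Put $s=2(v_K-v_E)$ and $\epsilon=|\hat s-s|/v_K$. Then $\rms\epsilon\le4\delta$.

\emph{Case (a).} Here $v_K-s=2v_E-v_K\ge0$, so $h^*=P_{v_K-s}H_G$ is a candidate in the minimisation. By \eqref{eq:heat},
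\[
\|P_{\hat s}h^*-H_K\|_\infty\le\|P_{v_K+\hat s-s}H_G-P_{v_K}H_G\|_\infty+\Delta_K(1)\le\epsilon+\Delta_K(1).
\]
The minimiser does at least as well, so $\|P_{\hat s}\hat h-P_{v_K}H_G\|_\infty\le\epsilon+2\Delta_K(1)$. Applying the contraction $P_{v_K-s}$ gives the same bound for $\|P_{v_K+\hat s-s}\hat h-P_{2v_E}H_G\|_\infty$. A second use of \eqref{eq:heat} yields
\[
\|P_{v_K}\hat h-P_{2v_E}H_G\|_\infty\le2\epsilon+2\Delta_K(1),
\]
which has root mean square at most $C\delta^{1/3}$.

\emph{Case (b).} Rescale so that $\|\mu\|=1$. Put $u=1+2v_E$ and $d=1+v_K-s=u-v_K$. The condition $r_E\le2r_K$ says that $d\ge0$. We have
\[
\|\bar w_K\|^2-1-v_K=2\sqrt{v_K}\ip\mu\eta+v_K(\|\eta\|^2-1),
\]
so \eqref{eq:moments} and \eqref{eq:bessel} give, for any value of $v_K$,
\begin{equation}\label{eq:norm}
\rms{\|\bar w_K\|^2-1-v_K}\le2\sqrt{v_K\delta}+\sqrt2\,v_K\delta .
\end{equation}
Let $\hat d=(\|\bar w_K\|^2-\hat s)_+$. Since $d\ge0$ and $u\ge\max(1,v_K)$, we obtain $\rms{\hat d-d}\le8u\sqrt\delta$. The function $P_{v_K}\hat h$ is the distribution function of $\mathcal N(0,u+\hat d-d)$. Applying \eqref{eq:heat} to a unit step shows that it is uniformly within $|\hat d-d|/u$ of $\Phi(\cdot/\sqrt u)$, as required.
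\end{proof}

\section{Derivation of the minimax rate}\label{app:minimax}

\paragraph{Notation.} Constants may now depend on $\alpha,c,K,E$. The forecasts we construct are invariant to rescaling the members, so we take $\|\mu\|=1$. Write $r=r_K$ and $u=1+2c/E$, and note that $\ell=u/(1+u)$. Define
\[
p(g)=\Phi(g/\sqrt u)-\tfrac12,\qquad Th(g)=\bE h\big(\sqrt r\,g+\sqrt{1-r}\,Z\big),\qquad \|h\|_\varphi^2=\int h^2\varphi .
\]
Then $\Psi_E^\circ=12\bE[Vp(G)]$, and $T$ is self-adjoint on $L^2(\varphi)$. We first reduce both bounds to one-dimensional problems for $T$, and then solve those problems in a common basis.

\subsection{Reduction of the upper bound}

\begin{lemma}\label{lem:upper}
Let $h$ be continuously differentiable, with
$\Lambda(h)\coloneqq\|h\|_\infty+\|h'\|_{L^1}+\sup_y(1+|y|)|h'(y)|<\infty$. Then
\[
\cR_M(\delta)\le6\int|Th-p|\,\varphi+\frac{6\|h\|_\varphi}{\sqrt M}+C(1+\Lambda(h))\Big(\delta^{1/3}+\frac{\delta^{1/6}}{\sqrt M}\Big).
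\]
\end{lemma}

\begin{proof}
We use the forecast $U(\hat h)$ with $\hat h(y)=h(y/\|\bar w_K\|)$, and $\hat h=0$ if $\bar w_K=0$. Write $\Lambda=\Lambda(h)$ and $h_0(y)=h(\sqrt r\,y)$.

First, $|h(e^ty)-h(y)|\le\Lambda\min(2,|t|)$, so $\|\hat h-h_0\|_\infty\le4\Lambda\,|r\|\bar w_K\|^2-1|$. By \eqref{eq:norm}, this has root mean square at most $C\Lambda\sqrt\delta$.

Second, $P_{v_K}h_0=Th$. By \eqref{eq:transfer} and \eqref{eq:ustat}, the conditional mean $\bE_SU(\hat h)$ is within $C\Lambda\delta^{1/3}$ of $12\bE[V\,Th(G)]$ in root mean square.

Third, $|Th-p|$ is $(1+\Lambda)$-Lipschitz and $d_W(G,Z)\le C\delta$. Therefore
\[
\big|12\bE[V\,Th(G)]-\Psi_E^\circ\big|\le6\,\bE|Th(G)-p(G)|\le6\int|Th-p|\,\varphi+C(1+\Lambda)\delta .
\]

The same three steps, with weight $W=1$ and with $h^2$ in place of $h$, give
\[
\bE\,\hat h(\bar g_K)^2\le\int T(h^2)\,\varphi+C\Lambda^2\delta^{1/3}=\|h\|_\varphi^2+C\Lambda^2\delta^{1/3}.
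\]
The variance bound in \eqref{eq:ustat} and Proposition~\ref{prop:curve} complete the proof.
\end{proof}

\subsection{Reduction of the lower bound}

\begin{lemma}\label{lem:lower}
Let $b:\R\to[-1,1]$ be odd and Lipschitz, with $M\|Tb\|_\varphi^2\le\frac12$. Then for every $\delta\in(0,1]$,
\[
\cR_M(\delta)\ge\frac34\Big|\int b\,p\,\varphi\Big|.
\]
This remains true when the class is restricted to deterministic readouts.
\end{lemma}

\begin{proof}
We fix $M$ and $b$, and let $n\to\infty$ with $\alpha n$ an integer.

\emph{Two priors.} Draw $\mu$ uniformly from the unit sphere of $\cH$, and let $\gamma_e\sim\mathcal N(0,\frac c{n-1}I_\cH)$. Under hypothesis $0$, the readout is uniform on $[-\frac12,\frac12]$ and independent of everything else. Under hypothesis $1$, its density on this interval given $S$ is $1+b(G(S))\sign(y)$. Assumption~\ref{asm:noise} holds with parameter $\sqrt{6/(n-1)}$, and $\bE\|\mu\|_4^4\le3/n$. With probability tending to one, the instance therefore lies in $\mathcal P(c,n^{-1/4})$, which is contained in $\mathcal P(c,\delta)$ for large $n$.

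\emph{The targets.} Under hypothesis $0$ we have $\rho_E=0$. Under hypothesis $1$, on instances in $\mathcal P(c,n^{-1/4})$, Lemma~\ref{lem:clt} and the oddness of $b$ give $\bE_Sb(G)\to0$. The marginal density of $Y$ then tends uniformly to $1$, so $V-Y\to0$ uniformly. Since $\bE_S[Y\mid S]=b(G)/4$,
\begin{equation}\label{eq:target}
\Psi_E^\circ\to D_b\coloneqq3\int b\,p\,\varphi .
\end{equation}
By Proposition~\ref{prop:curve} and the boundedness of $\rho_E$, we get $\rho_E\to D_b$ in mean square under the prior.

\emph{The conditional law of the signal.} Let $\mathcal D=(w_1,\dots,w_K,S_1,\dots,S_M)$. The pair $(\mu,\mathcal D)$ has the same law under both hypotheses. Put $\hat w=\bar w_K/\|\bar w_K\|$, $x_m=x(S_m)$ and $X_m=\ip{\hat w}{x_m}$. Since $\|\hat w\|_4\to0$ in probability, Lemma~\ref{lem:clt} shows that $(X_1,\dots,X_M)$ converges in law to $\mathcal N(0,I_M)$.

Given $\mathcal D$, the density of $\mu$ on the sphere is proportional to $\exp(K(n-1)\ip\mu{\bar w_K}/c)$. It is invariant under rotations that fix $\hat w$. On an enlarged probability space we can thus write
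\[
\mu=\varrho\,\hat w+\sqrt{1-\varrho^2}\,\frac{\mathbf z}{\|\mathbf z\|},\qquad \varrho=\ip\mu{\hat w},
\]
where, given $\mathcal D$, the vector $\mathbf z$ is standard Gaussian on $\cH\cap\hat w^\perp$. In probability, $\ip\mu{\bar w_K}\to1$ and $\|\bar w_K\|^2\to1/r$, so $\varrho\to\sqrt r$. Also $\|\mathbf z\|^2/(n-1)\to1$.

Given $\mathcal D$, the vector $(\ip{\mathbf z}{x_m}/\sqrt{n-1})_{m\le M}$ is centred Gaussian with covariance
\[
\Gamma_{ml}=\frac{\ip{x_m}{x_l}-X_mX_l}{n-1}.
\]
We have $\|x_m\|^2=n-1$, $\bE X_m^2=1$, and $\bE\ip{x_m}{x_l}^2=n-1$ for $m\ne l$. Hence $\Gamma\to I_M$ in probability. Write this Gaussian vector as $\Gamma^{1/2}(Z_1,\dots,Z_M)^\top$, with i.i.d.\ standard normal $Z_m$ independent of $\mathcal D$. Then
\begin{equation}\label{eq:posterior}
G(S_m)=\sqrt r\,X_m+\sqrt{1-r}\,Z_m+o_P(1).
\end{equation}

\emph{Indistinguishability.} Under hypothesis $1$, the conditional density of $(Y_1,\dots,Y_M)$ given $\mathcal D$ is $\bE[\prod_m(1+b(G(S_m))\sign y_m)\mid\mathcal D]$. Under hypothesis $0$ it is $1$. Since $b$ is bounded and Lipschitz, \eqref{eq:posterior} shows that the likelihood ratio differs from
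\[
L=\prod_{m=1}^M\big(1+Tb(X_m)\sign Y_m\big)
\]
by a term that tends to zero in mean under hypothesis $0$. Under that hypothesis, $\bE L=1$ and
\[
\bE L^2=\bE\prod_m\big(1+Tb(X_m)^2\big)\to\big(1+\|Tb\|_\varphi^2\big)^M\le e^{1/2}.
\]
The total variation distance between the two laws of the data is thus at most $\frac12(e^{1/2}-1)^{1/2}+o(1)$, which is less than $\frac12$ for large $n$.

\emph{Conclusion.} Take any forecast $\hat\rho$ and clip it to $[-1,1]$, which cannot increase its error. The probability of $|\hat\rho|\ge|D_b|/2$ under hypothesis $0$ and that of $|\hat\rho|<|D_b|/2$ under hypothesis $1$ sum to at least $\frac12$. Under one of the priors, the RMSE is therefore at least $|D_b|/4-o(1)$. Instances outside $\mathcal P(c,\delta)$ contribute $o(1)$, so $\cR_M(\delta)\ge|D_b|/4$.

\emph{Deterministic readouts.} As part of each prior, draw one value $F(S)$ from the conditional density above, independently for each of the $N=\binom n{\alpha n}$ subsets, and set $Y=F(S)$. The law of the data is unchanged unless the bank repeats a subset, which has probability at most $M^2/N\to0$. The target is now the average of $3\sign(F(S)-F(S''))\sign(\bar g_E(S)-\bar g_E(S'))$ over all triples of subsets. Given $\mu$ and the members, its mean is the previous target. Changing one value of $F$ changes it by $O(1/N)$, so its conditional variance is $O(1/N)$ by the Efron--Stein inequality. The same conclusion follows.
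\end{proof}

\subsection{Hermite expansion of the target}

Assume in this subsection that $r_E>2r$. Put
\[
\theta=\frac r{1+\beta}=\sqrt{\frac{1-\beta}{1+\beta}},\qquad \nu=\frac{\beta-\ell}{\beta+\ell}.
\]
The expression for $\nu$ is strictly decreasing in $\ell$, and it equals $\theta$ at $\ell=1-r$. Since $0<\ell<1-r$, we have $0<\theta<\nu<1$. Hence $\omega=\log\nu/\log\theta$ lies in $(0,1)$.

\paragraph{Hermite functions.} Let $\psi_j$ be the Hermite functions, an orthonormal basis of $L^2(\R)$. We use the following standard identities \citep[Chapter~1]{Thangavelu1993}:
\begin{gather}
\psi_j'=\sqrt{\tfrac j2}\,\psi_{j-1}-\sqrt{\tfrac{j+1}2}\,\psi_{j+1},\qquad
y\psi_j=\sqrt{\tfrac j2}\,\psi_{j-1}+\sqrt{\tfrac{j+1}2}\,\psi_{j+1},\label{eq:rec}\\
\psi_j''=(y^2-2j-1)\psi_j,\qquad
\sum_j\psi_j(y)\frac{z^j}{\sqrt{j!}}=\pi^{-1/4}e^{-y^2/2+\sqrt2yz-z^2/2},\label{eq:gen}\\
\sum_j\theta^j\psi_j(y)\psi_j(y')=\frac1{\sqrt{\pi(1-\theta^2)}}\exp\Big(\frac{4\theta yy'-(1+\theta^2)(y^2+y'^2)}{2(1-\theta^2)}\Big).\label{eq:mehler}
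\end{gather}
They imply the two bounds
\begin{equation}\label{eq:hermite-bounds}
\|\psi_j\|_{L^1}\le C(j+1)^{1/4},\qquad \|\psi_{2k}'\|_\infty\le2k^{1/4}\quad(k\ge1).
\end{equation}
For the first, \eqref{eq:rec} gives $\int y^2\psi_j^2=j+\frac12$, and we apply Cauchy--Schwarz with the weight $j+1+y^2$. For the second, let $Q=(\psi_{2k}')^2+(4k+1-y^2)\psi_{2k}^2$. Then $Q'=-2y\psi_{2k}^2$, so $Q\le Q(0)$. At a maximum of $|\psi_{2k}'|$ we have $\psi_{2k}''=0$, and so $(\psi_{2k}')^2=Q$ there. Finally, $Q(0)=(4k+1)\pi^{-1/2}\binom{2k}k4^{-k}\le5\sqrt k/\pi$.

\paragraph{Diagonalising $T$.} Let $e_j(g)=\beta^{-1/4}\psi_j(g/\sqrt\beta)$, which is again an orthonormal basis of $L^2(\R)$. Such bases were used in lower bounds for normal mixtures by \citet{Kim2014}, and the diagonalisation below appears in the empirical Bayes lower bounds of \citet{Polyanskiy2021}.

We have $(1+\theta^2)/(1-\theta^2)=1/\beta$ and $2\theta/(1+\theta^2)=r$. Mehler's formula \eqref{eq:mehler} therefore shows that the standard bivariate normal density with correlation $r$ equals $A\sum_j\theta^je_j(g)e_j(g')$, where $A=(2\pi(1+\beta))^{-1/2}$. This density is the integral kernel of $h\mapsto\varphi\,T^2h$. Consequently
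\begin{equation}\label{eq:svd}
\varphi\,T^2e_j=A\theta^je_j,\qquad \int(Te_j)(Te_l)\,\varphi=A\theta^j\mathbf 1\{j=l\}.
\end{equation}

\begin{lemma}\label{lem:coef}
Let $p_j=\int p\,\varphi\,e_j$. Then $p_{2i}=0$ for all $i$, and $(-1)^ip_{2i+1}\asymp\nu^i\,i^{-3/4}$ for all large $i$.
\end{lemma}

\begin{proof}
Integrate the generating function in \eqref{eq:gen}, at $y=g/\sqrt\beta$, against $p\varphi$. Completing the square gives, for a constant $B>0$ and real $z$,
\[
\sum_jp_j\frac{z^j}{\sqrt{j!}}=Be^{\theta^2z^2/2}\;\bE\,p\Big(\frac{\sqrt{2\beta}}{1+\beta}\,z+\sqrt{\frac\beta{1+\beta}}\,Z\Big)
=Be^{\theta^2z^2/2}\big(\Phi(\sqrt\kappa\,z)-\tfrac12\big),
\]
where
\[
\kappa=\frac{2\beta}{(1+\beta)(u+\beta u+\beta)}=\nu+\theta^2 .
\]
The last equality follows from $\nu=(\beta u+\beta-u)/(\beta u+\beta+u)$ and $\theta^2=(1-\beta)/(1+\beta)$.

The generating function is thus a positive multiple of $z\int_0^1e^{(\theta^2-\kappa y^2)z^2/2}\,dy$. Comparing coefficients gives $p_{2i}=0$ and, for a constant $B'>0$,
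\[
p_{2i+1}=B'\,\frac{\sqrt{(2i+1)!}}{2^i\,i!}\int_0^1(\theta^2-\kappa y^2)^i\,dy .
\]
By Stirling's formula, the factorial ratio has order $i^{1/4}$. The range $y\le\theta/\sqrt\kappa$ contributes at most $\theta^{2i}$ to the integral. On the remaining range, substitute $t=\kappa y^2-\theta^2\in[0,\nu]$. The Jacobian lies between two positive constants, so this range contributes $(-1)^i$ times a positive quantity of order $\nu^i/i$. It dominates because $\nu>\theta^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimax}}

\begin{proof}
Suppose first that $r_E\le2r_K$. The upper bound is Proposition~\ref{prop:double}(b). For the lower bound, apply Lemma~\ref{lem:lower} to $b(g)=\tanh(g)/\sqrt{2M}$, and note that $\tanh(g)p(g)>0$ for $g\ne0$.

Now suppose that $r_E>2r_K$.

\emph{Lower bound.} For $k\ge1$, let
\[
b_k(g)=\tfrac12k^{-1/4}\,\psi_{2k}'(g/\sqrt\beta)
=\tfrac12(\beta/k)^{1/4}\Big(\sqrt k\,e_{2k-1}(g)-\sqrt{k+\tfrac12}\,e_{2k+1}(g)\Big).
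\]
This function is odd and Lipschitz, and $|b_k|\le1$ by \eqref{eq:hermite-bounds}. By Lemma~\ref{lem:coef}, the coefficients $p_{2k-1}$ and $p_{2k+1}$ have opposite signs for large $k$. Together with \eqref{eq:svd}, this gives
\[
\Big|\int b_k\,p\,\varphi\Big|\asymp\nu^kk^{-1/2},\qquad \|Tb_k\|_\varphi^2\asymp\theta^{2k}k^{1/2}.
\]
Let $k$ be the least positive integer with $M\|Tb_k\|_\varphi^2\le\frac12$. As $M\to\infty$,
\begin{equation}\label{eq:balance}
M\theta^{2k}k^{1/2}\asymp1,\qquad k\asymp\log M .
\end{equation}
Lemma~\ref{lem:lower} shows that $\cR_M(\delta)$ is at least a constant times $\nu^kk^{-1/2}$, for every $\delta$.

\emph{Upper bound.} With the same $k$, let
\[
h=\sum_{j\le2k+1}\frac{p_j}{A\theta^j}\,Te_j .
\]
By \eqref{eq:svd}, $\varphi\,Th=\sum_{j\le2k+1}p_je_j$, while $\varphi\,p=\sum_jp_je_j$. Lemma~\ref{lem:coef} and \eqref{eq:hermite-bounds} give
\[
\int|Th-p|\,\varphi\le\sum_{i>k}|p_{2i+1}|\,\|e_{2i+1}\|_{L^1}\le C\nu^kk^{-1/2}.
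\]
Since $\nu>\theta$, equations \eqref{eq:svd} and \eqref{eq:balance} give
\[
\frac{\|h\|_\varphi^2}M=\frac1M\sum_{j\le2k+1}\frac{p_j^2}{A\theta^j}\le\frac CM\Big(\frac\nu\theta\Big)^{2k}k^{-3/2}\le C\nu^{2k}k^{-1}.
\]

It remains to bound the last term in Lemma~\ref{lem:upper}. By \eqref{eq:rec}, \eqref{eq:hermite-bounds} and $\|\psi_j\|_\infty\le\|\psi_j'\|_{L^1}$, the norm $\Lambda(e_j)$ grows at most polynomially in $j$. We also have $\Lambda(Te_j)\le C\Lambda(e_j)$, because $(Te_j)'=\sqrt r\,T(e_j')$ and
\[
1+|y|\le C\big(1+|\sqrt r\,y+\sqrt{1-r}\,Z|\big)(1+|Z|).
\]
Hence $\Lambda(h)\le Ck^C\nu^k\theta^{-2k}\le C'M$, by \eqref{eq:balance} and $\nu<1$. For $\delta\le M^{-6}$, the last term in Lemma~\ref{lem:upper} is therefore $O(M^{-1/2})=O(\theta^kk^{1/4})$, which is $o(\nu^kk^{-1/2})$.

The two bounds match. Using $\nu=\theta^\omega$ and \eqref{eq:balance},
\[
\cR_M(\delta)\asymp\nu^kk^{-1/2}\asymp\big(M^{-1/2}k^{-1/4}\big)^\omega k^{-1/2}\asymp M^{-\omega/2}(\log M)^{-1/2-\omega/4}.\qedhere
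\]
\end{proof}

\section{Details of the non-Gaussian example}\label{app:example}

The derivation of \eqref{eq:target} applies to $b(g)=\sin(\sqrt3\,g)$ along any sequence of instances with $\delta\to0$. For real $z$ we have $\bE[e^{zZ}\Phi(Z/\sqrt u)]=e^{z^2/2}\Phi(z/\sqrt{1+u})$. Both sides are entire in $z$, so we may set $z=i\sqrt3$ and take imaginary parts. Since $1+u=2/r_E$, this gives \eqref{eq:example}.

The limit is approximately $0.2637$ at $r_E=\frac12$ and $0.4311$ at $r_E=1$. The Gaussian forecast from the first value is
\[
\frac6\pi\arcsin\Big(\sqrt2\,\sin\Big(\frac\pi6\cdot0.2637\Big)\Big)\approx0.374 .
\]

\end{document}
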